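# The Cost of Rank Truncation in Collaborative Local Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative Local Ranking (CLR) fits a rank-$r$ factorization with a pairwise hinge loss and a regularization parameter $\lambda$. One factor can be optimized to accuracy $\epsilon$ by reading $\tilde O(\lambda^{-2}\epsilon^{-1})$ training examples. We study how many examples are needed to optimize both factors, in the worst case over training sets. For small $\lambda,\epsilon$ and every $r\le\lambda^{-1/10}$, the answer is

$$\tilde\Theta\left(\frac1{\lambda^2\epsilon}+\frac{\sqrt r}{\lambda^{3/2}\epsilon^2}\right).$$

For $r\ge\sqrt2/\lambda$, the answer is the same expression without the factor $\sqrt r$. The complexity is therefore not monotone in the rank: truncating the rank can polynomially increase the amount of data that must be read. The lower bounds are unconditional and apply to every randomized algorithm. The upper bounds count examples rather than arithmetic operations.

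## 1 Introduction

Matrix factorization models are often constrained in two ways at once. The factors are penalized by their Frobenius norms, and they have only $r$ columns. The penalty alone amounts to trace norm regularization, which is convex. Limiting the number of columns gives up convexity but shrinks the hypothesis class, so one might expect it to reduce the need for data.

Kapicioglu, Rosenberg, Schapire and Jebara [7] used both constraints in CLR, which learns from choices made within small candidate sets. They trained it by alternating between the factors. Adapting Pegasos [11], they solved each half-step to accuracy $\epsilon$ with $\tilde O(\lambda^{-2}\epsilon^{-1})$ examples, whatever the numbers of users, items and examples. They left the number of alternations unbounded. We ask how far this guarantee can be improved, and what it becomes for the whole objective.

Rates proportional to $1/\epsilon$ are well understood for strongly convex objectives [1, 13], but the joint CLR objective is not convex. The best earlier dimension-free bound that we know for it is $O(\lambda^{-2}\epsilon^{-2})$, which follows from uniform convergence over a Frobenius ball. Stochastic subgradient methods [3] also have a $1/\epsilon^2$ rate in the untruncated case. The distribution-free trace norm bounds of Foygel et al. [6] and of Shamir and Shalev-Shwartz [12], and the ranking bounds of Park et al. [10], concern prediction risk and depend on the matrix dimensions. McRae and Zhang [9] showed that increasing the rank of a factored matrix LASSO can create spurious local minima. Their result concerns the landscape, whereas ours concerns the information needed by any algorithm.

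We determine the complexity of the joint problem, up to logarithmic factors, when $\lambda,\epsilon$ are small and either $r\le\lambda^{-1/10}$ or $r\ge\sqrt2/\lambda$. For example, at accuracy $\epsilon=\sqrt\lambda$ we obtain the following.

| Rank | Examples needed |
|---|---|
| $r=1$ | $\tilde\Theta(\lambda^{-5/2})$ |
| $r\le\lambda^{-1/10}$ | $\tilde\Theta(\sqrt r\,\lambda^{-5/2})$ |
| $r\ge\sqrt2/\lambda$ | $\tilde\Theta(\lambda^{-5/2})$ |

The upper bound rests on the observation that all the nonconvexity is carried by $O(1/\lambda)$ frequent users and items. The lower bound uses the rank constraint to force $\Omega(1/\lambda)$ items to store nearly $r$ bits each. It then copies all these bits onto a single direction, where one user's preferences depend on them.

Section 2 defines the problem, and Section 3 proves the upper bounds. Section 4 gives lower bounds valid at every rank, including the optimality of the half-step rate in [7]. Section 5 contains the main construction, and Section 6 concludes.

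## 2 Problem Formulation

There are $m$ users and $n$ items, which we collectively call *nodes*. A training set $S$ is a list of examples $(u,C,i)$, with repetitions allowed. In such an example, user $u$ chooses item $i$ from a set $C$ of at least two items. Drawing a uniform example and then a uniform $j\in C\setminus\{i\}$ defines a distribution $\mathcal D$ on triples $(u,i,j)$.

Let $W=(U,V)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$, let $W_x$ be the row of node $x$, and let $M=UV^T$. With $h(z)=(1-z)_+$, the CLR objective is

$$F(W)=\frac\lambda2\|W\|^2+\mathcal L(M),\qquad \mathcal L(M)=\mathbb E_{\mathcal D}\,h(M_{ui}-M_{uj}).$$

Unmarked norms are Euclidean or Frobenius norms, and $\|\cdot\|_*$ is the trace norm. The argument of $h$ is called the *margin*. Let $F^\star$ be the minimum of $F$. We call $W$ *$\epsilon$-accurate* if $F(W)\le F^\star+\epsilon$.

**Definition 1.** $Q_r(\lambda,\epsilon)$ is the least $d$ for which some randomized algorithm, on every training set of any dimensions and length, reads at most $d$ adaptively chosen examples and returns an $\epsilon$-accurate $W$ with probability at least $2/3$.

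A lower bound on $Q_r$ is also a lower bound on running time.

Throughout, $\lambda,\epsilon\le1/2$ and $\tau=1/\lambda$. Implied constants are absolute, and a tilde hides powers of $\ln(\tau/\epsilon)$. Since $F(0)=1$, every $1$-accurate point satisfies

$$\|W\|^2\le4\tau,\qquad \|M\|\le\|M\|_*\le2\tau,\qquad \mathcal L(M)\le2.\tag{1}$$

## 3 An Upper Bound on the Number of Examples

The algorithm draws $d$ independent triples from $\mathcal D$ and minimizes the resulting empirical objective. We analyze it by first covering the near-minimizers of $F$ and then bounding the sampling error on them. For $0<\rho\le1$, let $\mathcal M_\rho$ be the set of matrices $UV^T$ with $(U,V)$ being $\rho$-accurate.

**Lemma 1.** *For every $r$, the set $\mathcal M_\rho$ is covered by $\exp(O(r\tau\ln(\tau/\rho)))$ Frobenius balls of radius $O(\tau\sqrt\rho)$.*

*Proof.* Call a node *light* if it appears in a random triple with probability at most $\lambda/4$, and *heavy* otherwise. There are at most $12\tau$ heavy nodes. Write $W=(W_H,W_L)$ accordingly, and fix $W_H$.

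The functions $\pm\langle a,b\rangle+\frac12\|a\|^2+\frac12\|b\|^2$ are jointly convex in $(a,b)$. Hence, for each triple,

$$h(\langle U_u,V_i-V_j\rangle)+\sum_{x\in\{u,i,j\}\text{ light}}\|W_x\|^2$$

is a maximum of two convex functions of $W_L$. Taking expectations shows that $F-\frac\lambda4\|W_L\|^2$ is convex in $W_L$.

Let $W,W'$ be $\rho$-accurate with $\|W_H-W_H'\|\le\rho/\sqrt\tau$. On the ball of radius $3\sqrt\tau$, both $F$ and the map $W\mapsto M$ are $O(\sqrt\tau)$-Lipschitz. Thus $F(W_H,W_L')\le F^\star+O(\rho)$. Evaluating $F$ at the midpoint of $(W_H,W_L)$ and $(W_H,W_L')$ gives

$$F^\star\le F^\star+O(\rho)-\frac\lambda{16}\|W_L-W_L'\|^2.$$

It follows that $\|W-W'\|=O(\sqrt{\tau\rho})$, and so $\|M-M'\|=O(\tau\sqrt\rho)$.

Finally, $W_H$ lies in a ball of radius $2\sqrt\tau$ and dimension at most $12r\tau$. This ball splits into $(O(\tau/\rho))^{12r\tau}$ parts of diameter at most $\rho/\sqrt\tau$. □

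For large $r$, we instead use a dual certificate, a standard tool for the trace norm [8].

**Lemma 2.** *Suppose $r\ge\sqrt2\,\tau$. Then $F^\star$ is the minimum of $\lambda\|M\|_*+\mathcal L(M)$ over matrices of all ranks. Moreover, for every integer $N\ge1$, the set $\mathcal M_\rho$ is covered by $\exp(O(N\tau\ln 2N))$ Frobenius balls of radius $O(\tau\sqrt\rho+\tau/\sqrt N)$.*

*Proof.* Let $M^\star$ minimize the convex objective. Optimality gives a matrix $Z$ with

$$\|Z\|_{\rm op}\le1,\qquad \langle Z,M^\star\rangle=\|M^\star\|_*,\qquad -\lambda Z\in\partial\mathcal L(M^\star).$$

Every subgradient of $\mathcal L$ is an average of matrices $-\alpha\,e_u(e_i-e_j)^T$ with $\alpha\in[0,1]$. Therefore $\|Z\|_*\le\sqrt2\,\tau$. At least $\operatorname{rank}M^\star$ singular values of $Z$ equal $1$, so $\operatorname{rank}M^\star\le r$. The first claim follows because $\frac12\|W\|^2\ge\|M\|_*$, with equality for a balanced singular value factorization.

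Let $P_1,P_2$ project onto the left and right singular spaces of $Z$ with singular values at least $1/2$. Their ranks are at most $3\tau$. For $\rho$-accurate $W$, the subgradient inequality gives

$$\tau\rho\ge\tfrac12\|W\|^2-\langle Z,UV^T\rangle\ge\tfrac14\left(\|(I-P_1)U\|^2+\|(I-P_2)V\|^2\right).$$

Hence $\|M-P_1MP_2\|=O(\tau\sqrt\rho)$.

Since $\|P_1MP_2\|_*\le2\tau$, this matrix is within $2\tau/\sqrt N$ of its rank-$N$ truncation. The balanced factors of the truncation lie in a fixed ball of radius $2\sqrt\tau$ and dimension at most $6N\tau$. A net of mesh $\sqrt{\tau/N}$ in that ball gives the cover. □

Set $\kappa=\sqrt r$ if $r<\sqrt2\,\tau$, and $\kappa=1$ otherwise. Let $\hat{\mathcal L}$ be the empirical loss, and put $G(\mathcal M)=\sup_{M\in\mathcal M}|\mathcal L(M)-\hat{\mathcal L}(M)|$. For $\mathcal B=\{M:\|M\|\le2\tau\}$, symmetrization and contraction [4] give

$$\mathbb E\,G(\mathcal B)=O(\tau/\sqrt d).\tag{2}$$

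**Lemma 3.** *If $d\ge\tau^2/\rho$, then*

$$\mathbb E\,G(\mathcal M_\rho)=O\left(\sqrt{\frac{(\kappa\tau^{3/2}+\rho\tau^2)\ln^3d}{d}}\right).$$

*Proof.* Condition on the sample. Let $\mathcal A\subseteq[0,4\tau]^d$ be the set of loss vectors of matrices in $\mathcal M_\rho$. By (1), each has mean at most $\Lambda=2+G(\mathcal B)$. Let $\mathcal H(K)$ be the logarithm of the least number of parts of $\ell_\infty$-diameter at most $K$ into which $\mathcal A$ can be divided.

Consider a Frobenius ball of radius $b$. Subtract its center, and round the at most $2d$ sampled entries toward zero to multiples of $K/4$. The resulting integer vectors have $\ell_1$-norm at most $16b^2/K^2$, so there are at most $(4d+1)^{16b^2/K^2}$ of them. Matrices with the same rounding have losses within $K$ of each other.

We claim that, for $K\ge1/(2d)$,

$$\mathcal H(K)=O\left(\left(\frac{\kappa\tau^{3/2}}K+\frac{\rho\tau^2}{K^2}\right)\ln d\right).\tag{3}$$

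If $r<\sqrt2\,\tau$, use the better of Lemma 1 and the single ball $\mathcal B$, noting that $\min\{r\tau,\tau^2/K^2\}\le\sqrt r\,\tau^{3/2}/K$. Otherwise, use Lemma 2 with $N=\lceil\sqrt\tau/K\rceil$ when $K\le\sqrt\tau$, and use $\mathcal B$ when $K>\sqrt\tau$. This proves (3).

We now chain over the $O(\ln d)$ scales $K=4\tau,2\tau,\ldots$, stopping once $K\le1/d$, with representatives chosen in $\mathcal A$. An increment at scale $K$ has $\ell_\infty$-norm at most $3K$. Because losses are nonnegative, it also has $\ell_1$-norm at most $2\Lambda d$. Its squared Euclidean norm is therefore $O(d\min\{K^2,\Lambda K\})$. The initial representative satisfies the same bound.

By the finite-class Rademacher bound [4], each scale contributes

$$O\left(\sqrt{\frac{\min\{K^2,\Lambda K\}(1+\mathcal H(K))}d}\right)=O\left(\sqrt{\frac{(\Lambda\kappa\tau^{3/2}+\rho\tau^2)\ln d}d}\right).$$

Sum over the scales, and apply symmetrization and Jensen's inequality. The result follows because $\mathbb E\Lambda=O(1)$ by (2). □

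**Theorem 1.** *For every $r\ge1$ and $\lambda,\epsilon\in(0,1/2]$,*

$$Q_r(\lambda,\epsilon)=O\left(\left(\frac1{\lambda^2\epsilon}+\frac\kappa{\lambda^{3/2}\epsilon^2}\right)\ln^3\frac1{\lambda\epsilon}\right),$$

*where $\kappa=\sqrt r$ for $r<\sqrt2/\lambda$ and $\kappa=1$ otherwise.*

*Proof.* Let $\hat W$ minimize the empirical objective to within $\epsilon/2$, and put $\Delta=F(\hat W)-F^\star$. Comparison with zero shows that its matrix $\hat M$ lies in $\mathcal B$. If a set $\mathcal M$ contains both $\hat M$ and an optimal matrix, then $\Delta\le2G(\mathcal M)+\epsilon/2$.

Thus $\Delta>\epsilon$ implies that either $G(\mathcal B)>1/4$, or $G(\mathcal M_\rho)>\rho/8$ for some dyadic $\rho\in(\epsilon,1]$. Apply Markov's inequality with (2) and Lemma 3, and sum the geometric series. For $d\ge\tau^2/\epsilon$, this gives

$$P[\Delta>\epsilon]=O\left(\sqrt{\frac{\ln^3d}d\left(\frac{\tau^2}\epsilon+\frac{\kappa\tau^{3/2}}{\epsilon^2}\right)}\right).$$

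The stated number of examples makes this at most $1/3$. □

## 4 Lower Bounds for Every Rank

From now on, $\lambda$ and $\epsilon$ are smaller than a suitable absolute constant. We begin with three reductions.

**Distributions.** We construct finite families of distributions $\mathcal D_\sigma$ on triples, and choose $\sigma$ uniformly. It suffices to show that no algorithm given $d$ independent draws is $2\epsilon$-accurate with probability greater than $1/2$.

To see this, fill $S$ with independent draws from $\mathcal D_\sigma$, using candidate sets of size two. Each newly read position is then a fresh draw. As $|S|\to\infty$, the objective of $S$ converges almost surely to that of $\mathcal D_\sigma$, uniformly on $\|W\|^2\le4\tau$.

**Signed margins.** We may use any margin of the form $\pm M_{ui}$ or $\pm M_{ui}\pm M_{uj}$. Give each item $i$ a mirror $\bar i$, and add an origin item that is its own mirror. Give the triples $(u,i,j)$ and $(u,\bar j,\bar i)$ equal weight.

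The objective is convex in $V$ and invariant under $V_i\mapsto-V_{\bar i}$. Averaging an output with its image therefore enforces $V_{\bar i}=-V_i$ without increasing the objective. Counting each pair once, the regularizer becomes $\frac\lambda2(\|U\|^2+2\|V\|^2)$. Rescaling the factors turns this into the usual regularizer with parameter $\sqrt2\lambda$, which we rename $\lambda$.

Weights may also sum to less than one. We split the remainder equally between the margins $\pm M_{ui}$ of a fresh user and item. This piece is minimized at zero.

**Free nodes.** Given a node $x$ and an integer $k\ge1$, add $k^2$ fresh nodes $x_l$ on the opposite side. Add each margin $\langle W_x,W_{x_l}\rangle$ with weight $\lambda/k$. Since $h(z)\ge1-z$, these losses and the regularizers of $x$ and the $x_l$ sum to at least

$$\lambda k+\frac\lambda2\sum_l\|W_{x_l}-W_x/k\|^2\ge\lambda k.\tag{4}$$

Whenever $\|W_x\|^2\le k$, the value $\lambda k$ is attained by taking $W_{x_l}=W_x/k$. We say that $x$ has been *freed with cap $k$*. This cancels its regularizer up to the cap and uses total weight $\lambda k$.

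The next lemma is a version of the usual biased-coin argument [1].

**Lemma 4.** *Let $\sigma$ be uniform on $\{\pm1\}^B$ and let $0<\beta\le1/2$. Suppose $\mathcal D_\sigma$ is obtained from a fixed distribution by multiplying the weights on disjoint sets $Z_b^\pm$, each of mass $q$, by $1\pm\beta\sigma_b$. If $y\in\mathbb R^B$ is computed from $d$ draws, then for every $\alpha>0$,*

$$P\left[y\ne0,\ \langle\sigma,y\rangle\ge\alpha\sqrt B\,\|y\|\right]\le\frac{8dq\beta^2+1/B}{\alpha^2}.$$

*Proof.* Let $n_b$ be the number of draws in $Z_b^+$ minus the number in $Z_b^-$. Given the data, the bits are independent with means $\bar\sigma_b=\tanh(n_b\operatorname{artanh}\beta)$.

Put $\nu=2dq\beta^2$. Since $\mathbb E n_b^2\le2dq+(2dq\beta)^2$, we have $\mathbb E\bar\sigma_b^2\le\min\{1,2\nu+2\nu^2\}\le4\nu$. Normalizing $y$ when it is nonzero gives

$$\mathbb E\langle\sigma,y\rangle^2\le1+\mathbb E\|\bar\sigma\|^2\le1+4\nu B.$$

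Markov's inequality completes the proof. □

We next show that a large family of tied minimizers yields a lower bound. The proof arranges preferences in cycles, on which the hinge loss is flat. Related weaknesses of convex ranking losses were studied by Duchi et al. [5].

**Lemma 5.** *Let $F_0$ be a rank-$r$ objective with signed margins of total weight at most $1/4$. Let $I_1,\ldots,I_B$ be disjoint sets of $t$ items each, let $e\in\mathbb R^r$ be a unit vector, and let $4\sqrt\lambda\le\mu\le1$. Assume that $B=\Omega(\tau)$ and $\mu^2tB=\Omega(\tau)$. Suppose that, for every $\sigma\in\{\pm1\}^B$, some minimizer of $F_0$ satisfies*

$$\langle e,V_i\rangle=\mu\sigma_b\qquad\text{for all $b$ and all }i\in I_b.$$

*Then $\epsilon$-accurate optimization at rank $r$ requires $\Omega(B\mu\sqrt\tau/\epsilon^2)$ examples in the worst case.*

*Proof.* Set

$$K=\lfloor\mu\sqrt\tau/4\rfloor,\qquad w=\frac1{4K},\qquad q=\frac w{2B},\qquad\beta=16\epsilon.$$

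Add a user $*$, freed with cap $\lceil\tau/16\rceil$, and items $T_1,\ldots,T_K$, freed with cap $1$. Let $T_0$ be the origin. Add the following margins:

- $M_{*T_l}-M_{*T_{l-1}}$, with weight $w$, for $1\le l\le K$;
- $\pm M_{*i}-M_{*T_K}$, with weight $q(1\pm\beta\sigma_b)/t$, for each $b$ and $i\in I_b$.

The total weight is at most one. Let $y_b$ be the average of $M_{*i}$ over $I_b$. When we apply $h(z)\ge1-z$ to the new margins, all terms involving the $T_l$ cancel. Together with (4), this gives

$$F_\sigma\ge\text{const}+F_0-\frac{w\beta}B\langle\sigma,y\rangle.$$

Take the minimizer of $F_0$ associated with $\sigma$, and set $U_*=Ke/\mu$ and $V_{T_l}=l\mu e/K$. All caps are respected and all new margins are at most one. Equality is therefore attained, with $y=K\sigma$.

Since $w\beta K=4\epsilon$, every $2\epsilon$-accurate point has $\langle\sigma,y\rangle\ge BK/2$. By (1), it also has $\|y\|\le2\tau/\sqrt t$. Thus

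$$\frac{\langle\sigma,y\rangle}{\sqrt B\,\|y\|}\ge\frac{K\sqrt{tB}}{4\tau}=\Omega(1).$$

Lemma 4 now forces $d=\Omega(1/(q\beta^2))=\Omega(BK/\epsilon^2)$. □

**Theorem 2.** *For every $r\ge1$ and all sufficiently small $\lambda,\epsilon$,*

$$Q_r(\lambda,\epsilon)=\Omega\left(\frac1{\lambda^2\epsilon}+\frac1{\lambda^{3/2}\epsilon^2}\right).$$

*The first term is also a worst-case lower bound for optimizing either factor while the other is fixed and has Frobenius norm at most $\lambda^{-1/2}$.*

*Proof.* For the second term, let $F_0$ consist of $B=\lfloor\tau/4\rfloor$ items freed with cap $1$. Every assignment of the vectors $\pm e$ to these items extends to a minimizer. Apply Lemma 5 with $t=\mu=1$.

For the first term, set $k=\lfloor\tau/2\rfloor$, $B=k^2$, $q=1/(4B)$ and $\beta^2=32\epsilon$. Take one user $*$, freed with cap $k$, and $B$ items. Give the margins $\pm M_{*b}$ weights $q(1\pm\beta\sigma_b)$, and write $y_b=M_{*b}$. On points satisfying (1),

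$$F_\sigma-\text{const}\ \ge\ \frac\lambda2\sum_b\|V_b\|^2-\frac\beta{2B}\langle\sigma,y\rangle\ \ge\ \frac{\lambda^2}8\|y\|^2-\frac\beta{2B}\langle\sigma,y\rangle.$$

The first inequality is tight at a rank-one point with $\|U_*\|^2=k$ and $y=\beta\sigma/2$. Its value there is at most $-3\beta^2/16$. Every $2\epsilon$-accurate point therefore satisfies

$$\frac\beta{2B}\langle\sigma,y\rangle\ge\frac{\beta^2+\lambda^2\|y\|^2}8\ge\frac{\beta\lambda\|y\|}4.$$

Lemma 4 with $\alpha=\lambda k/2$ gives $d=\Omega(\tau^2/\epsilon)$.

For the half-step in $V$, fix $U_*$ with squared norm $k$ instead of freeing it. The same inequalities apply, and the fixed factor meets the norm bound after undoing the rescaling. For the half-step in $U$, exchange users and items. □

In particular, the half-step rate in Theorem 2 of [7] is optimal up to logarithmic factors.

## 5 A Lower Bound that Grows with the Rank

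In Theorem 2, each of $\Theta(\tau)$ items stores one bit. We now make each store about $r/\ln r$ bits, and copy these bits into other items so that Lemma 5 applies.

There are too many copies to free them all, so their regularizer favors erasing the bits. The rank constraint will prevent this. The main difficulty is that setting a user's vector to zero costs at most the weight of that user's examples. Our constraints must therefore survive the loss of a small fraction of the users. We achieve this with repetition and random linear checks, both familiar from coding theory.

### 5.1 Construction

Assume $2\le r=O(\tau^{1/10})$, and put

$$R=r-1,\qquad t=\lceil\log_2r\rceil,\qquad s=\lfloor R/t\rfloor.$$

**Lemma 6.** *There is a list $\Pi$ of $R^3$ permutations of $[R]$, each having $s$ cycles, all of length at least $t$, with the following property. If $D\subseteq[R]$ has density $\delta\le1/4$, then at most a $2\delta$ fraction of $\Pi$ has a cycle contained in $D$.*

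*Proof.* Take independent uniform conjugates of one permutation with such cycles. Each has a cycle in $D$ with probability at most $s4^{-t}\le1/R$. By Hoeffding's inequality, the observed fraction exceeds $2/R$ with probability at most $e^{-2R}$. Take a union bound over the at most $2^R$ sets, and note that a nonempty set has $\delta\ge1/R$. □

We also fix a list $\Xi\subseteq\{\pm1\}^R$ of size $O(r^2)$ whose coordinates are unbiased and four-wise independent [2]. For any $w\in\mathbb R^R$, we have $\mathbb E\langle\xi,w\rangle^2=\|w\|^2$ and $\mathbb E\langle\xi,w\rangle^4\le3\|w\|^4$. The Paley–Zygmund inequality gives

$$P_{\xi\in\Xi}\left[|\langle\xi,w\rangle|\ge\|w\|/2\right]\ge3/16.\tag{5}$$

Let $c_0$ be a small absolute constant, to be chosen later. Let $k\in[c_0\tau/2,c_0\tau]$ be a multiple of $R^3$, and let $L=\lceil\sqrt k/R\rceil$. For small $\lambda$, we have $100R\le L\le2\sqrt k/R$. Index the coordinates of $\mathbb R^r$ by $0,\ldots,R$.

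**Items.** There are *anchors* $A_0,\ldots,A_R$, a *mark* $J$, and $k$ *carriers*. Each carrier $c$ has a *type* $\pi\in\Pi$, with all types equally frequent. It also has a *copy* $(c,a)$ for each $a\in[R]$.

**Users.** Each carrier $c$ has a *partner* $c'$. In addition, there are *reference users* $u$, each with a pattern $p_u\in\{0,\pm1\}^r$ and a scale $L_u$.

| Reference user | Pattern $p_u$ | Scale $L_u$ |
|---|---|---|
| base user $0$ | $e_0$ | $L$ |
| copy user $a\in[R]$ | $e_0+e_a$ | $L$ |
| check user $(\pi,\xi)\in\Pi\times\Xi$ | $e_0+\frac12\sum_{a=1}^R(\xi_a-\xi_{\pi(a)})e_a$ | $100R$ |

**Penalty.** Write $\mathbb E_a$ for the average over $[R]$, and similarly for other indices. For a reference user $u$, define

$$\delta_u=\left|\frac{M_{uA_0}}{RL_u}-1\right|+\left|\frac{M_{uJ}}{2L_u}-1\right|+\mathbb E_a\left|M_{uA_a}-p_{ua}M_{uA_0}\right|.$$

For a carrier $c$ of type $\pi$, define

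$$\begin{aligned}
\gamma_c={}&h(M_{c'c})+\frac1R\sum_{a=0}^R(|M_{c'A_a}|-1)_++|M_{0c}|\\
&+\mathbb E_a\left[h(M_{aJ}-M_{ac})+h(M_{aJ}+M_{ac})\right]\\
&+\mathbb E_\xi\,(|M_{(\pi,\xi),c}|-1)_++\mathbb E_a\,(|M_{a,(c,a)}-M_{ac}|-1)_+.
\end{aligned}$$

The total penalty is

$$\Psi=\delta_0+\mathbb E_a\delta_a+\mathbb E_{\pi,\xi}\,\delta_{(\pi,\xi)}+\mathbb E_c\gamma_c.$$

**Intended solutions.** For each carrier, choose one sign for each cycle of its type. Let $x_c\in\{0\}\times\{\pm1\}^R$ take these signs on the respective cycles. Define $\theta>0$ by

$$\theta^2=\frac{2L^2}{(L-1)\sqrt k}=\Theta(1/R),$$

and set

$$\begin{gathered}
V_{A_a}=R\theta e_a,\qquad V_J=2\theta e_0,\qquad V_c=\theta x_c,\\
U_u=\frac{L_up_u}\theta,\qquad U_{c'}=\frac{x_c}{R\theta},\qquad V_{(c,a)}=\frac{x_{ca}U_a}{\sqrt k}.
\end{gathered}\tag{6}$$

These vectors give $M_{uA_a}=RL_up_{ua}$ and $M_{uJ}=2L_u$, so every $\delta_u$ vanishes. They also give

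$$M_{c'c}=1,\quad M_{c'A_a}=x_{ca},\quad M_{0c}=M_{(\pi,\xi),c}=0,\quad M_{ac}=Lx_{ca},\quad M_{a,(c,a)}=(L-1)x_{ca}.$$

Hence $\Psi=0$ for each of the $2^{ks}$ choices of signs.

### 5.2 Analysis

The following lemma says that the copies cannot shrink without a proportional penalty. It is the only step that needs the rank to be at most $r$.

**Lemma 7.** *Every $M$ of rank at most $r$ satisfies*

$$\mathbb E_{c,a}|M_{a,(c,a)}|\ge L-1-40L\Psi.$$

*Proof.* We may assume $\Psi\le1/8$, since otherwise the right side is negative. Factor $M$ with $r$ columns. Both sides are continuous in the factors, so we may also assume that the $r$ anchor vectors form a basis of $\mathbb R^r$.

For a carrier $c$, write

$$V_c=\frac1R\sum_{a=0}^Rv_aV_{A_a},\qquad H=\|v\|_\infty.$$

For a reference user $u$, let $g_u=M_{uA_0}/(RL_u)$. Since $p_{u0}=1$, the definition of $\delta_u$ gives

$$|g_u-1|\le\delta_u,\qquad\left|M_{uc}-g_uL_u\langle p_u,v\rangle\right|\le\delta_uH.\tag{7}$$

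*Step 1: most carriers are good.* Call a reference user *broken* if $\delta_u>1/2$. The base user is not broken. The set $D$ of broken copy users has density at most $2\Psi\le1/4$.

Call a type *bad* if it has a cycle contained in $D$, or if at least $1/8$ of its check users are broken. By Lemma 6 and Markov's inequality, the fraction of bad types is at most $4\Psi+16\Psi$. Call a carrier *good* if its type is not bad and $\gamma_c\le1$. All but a $21\Psi$ fraction of the carriers are good.

*Step 2: a good carrier has $H\le9$.* Applying (7) to the base user gives

$$|v_0|\le\frac{2(\gamma_c+\delta_0H)}L\le\frac{2+H}{100R}.\tag{8}$$

Let $\pi$ be the type, and put $w_a=(v_a-v_{\pi^{-1}(a)})/2$ for $a\in[R]$. Then $\langle p_{(\pi,\xi)},v\rangle=v_0+\langle\xi,w\rangle$.

By (5), at least $1/16$ of the check users of this type are unbroken and satisfy $|\langle\xi,w\rangle|\ge\|w\|/2$. Since $\gamma_c\le1$, one of them has $|M_{(\pi,\xi),c}|\le17$. For that user, (7) and (8) yield

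$$\|w\|\le2|v_0|+\frac{68+2H}{100R}\le\frac{72+4H}{100R}.$$

Two coordinates of $v$ in the same cycle therefore differ by at most $2\|w\|_1\le1.5+0.08H$.

Every cycle contains an index $a$ whose copy user is unbroken. For this index, $M_{aJ}\le3L$. The bound $\gamma_c\le1$ then gives $|M_{ac}|\le3L+R$. By (7) and (8),

$$|v_a|\le|v_0|+6+\frac{2R+H}L\le6.1+0.02H.$$

Combining these estimates gives $H\le7.6+0.1H$, so $H\le9$.

*Step 3: a good carrier has large copies.* The terms of $\gamma_c$ involving the partner give

$$1-\gamma_c\le M_{c'c}=\frac1R\sum_{a=0}^Rv_aM_{c'A_a}\le\frac1R\sum_{a=0}^R|v_a|+9\gamma_c.$$

Thus $\mathbb E_a|v_a|\ge1-10\gamma_c-|v_0|$. The first inequality in (8) also gives $|v_0|\le\gamma_c+\delta_0$.

For every copy user, whether broken or not, (7) implies

$$|M_{ac}-Lv_a|\le18L\delta_a+L|v_0|+9\delta_a\le L(19\delta_a+|v_0|).$$

Using the last term of $\gamma_c$, we conclude that

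$$\mathbb E_a|M_{a,(c,a)}|\ge\mathbb E_a|M_{ac}|-1-\gamma_c\ge L-1-L\left(13\gamma_c+2\delta_0+19\,\mathbb E_a\delta_a\right).$$

Now average over all carriers, using the lower bound zero for those that are not good. The good carriers lose at most $19L\Psi$ in total, and the others lose at most $21L\Psi$. □

It remains to express the penalty through training examples.

**Lemma 8.** *If $c_0$ is small enough, there is a rank-$r$ objective $F_0$, with signed margins of total weight at most $1/4$, such that every point of the form (6) extends to a global minimizer of $F_0$.*

*Proof.* For any margin $z$,

$$(|z|-1)_+=h(z)+h(-z)-2,\qquad |z-1|\le2h(z)+h(-z)-2,$$

and both sides of the inequality vanish at $z=1$. Two further kinds of terms occur in $\Psi$.

First, for $p\in\{0,\pm1\}$ and a fresh item $f$,

$$|M_{ui}-pM_{uj}|\le|M_{ui}-M_{uf}-1|+|pM_{uj}-M_{uf}-1|.$$

If the left side vanishes and $U_u\ne0$, then the right side vanishes at $V_f=V_i-U_u/\|U_u\|^2$.

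Second, for a positive integer $K$, let $f_0$ be the origin, let $f_K=i$, and add fresh items $f_1,\ldots,f_{K-1}$. Then

$$\left|\frac{M_{ui}}K-1\right|\le\frac1K\sum_{l=1}^K\left|M_{uf_l}-M_{uf_{l-1}}-1\right|.$$

If the left side vanishes, then the right side vanishes at $V_{f_l}=lV_i/K$.

Apply these replacements to $10^{-3}\Psi$. The coefficients in $\Psi$ sum to at most $17$, and each replacement multiplies weight by at most $6$. The resulting examples therefore have total weight at most $1/8$.

Next, free every node except the copy users and the copies, including the fresh items. Choose each cap just large enough for the intended solutions. The caps add up as follows.

- Carriers, partners and the fresh items for $|M_{0c}|$ contribute $O(k)$. So do the base user, the anchors and the mark.
- A reference user $u$ brings $O(rL_u)$ fresh items, each of squared norm $O(r)$. These contribute $O(r^2\sqrt k+r^8)$ in total.
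- The $O(r^5)$ check users have squared norm $O(r^4)$ each, and contribute $O(r^9)$.

Since $r=O(\tau^{1/10})$, the sum is $O(k)+o(\tau)$. Freeing these nodes thus uses weight at most $1/8$ when $c_0$ and $\lambda$ are small.

The resulting objective satisfies

$$F_0\ge\text{const}+10^{-3}\Psi+\frac\lambda2\sum_{a=1}^R\Big(\|U_a\|^2+\sum_c\|V_{(c,a)}\|^2\Big),\tag{9}$$

with equality at the extensions of (6) just described. For each $c$ and $a$, we have $\frac1{2k}\|U_a\|^2+\frac12\|V_{(c,a)}\|^2\ge|M_{a,(c,a)}|/\sqrt k$. By Lemma 7 and $RL\le2\sqrt k$, the last term of (9) is therefore at least

$$\lambda R\sqrt k\;\mathbb E_{c,a}|M_{a,(c,a)}|\ge\lambda R\sqrt k\,(L-1)-80\lambda k\Psi.$$

Taking $80c_0\le10^{-3}$ gives $F_0\ge\text{const}+\lambda R\sqrt k\,(L-1)$ everywhere.

The intended solutions attain this value, since they have $\Psi=0$ and

$$\sum_c\|V_{(c,a)}\|^2=\|U_a\|^2=\frac{2L^2}{\theta^2}=\sqrt k\,(L-1).\qquad\square$$

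**Theorem 3.** *For all sufficiently small $\lambda,\epsilon$ and every $1\le r\le\lambda^{-1/10}$,*

$$Q_r(\lambda,\epsilon)=\Omega\left(\frac1{\lambda^2\epsilon}+\frac{\sqrt r}{\ln(2r)\,\lambda^{3/2}\epsilon^2}\right).$$

*This holds even when every candidate set has two items.*

*Proof.* Theorem 2 supplies the first term and the case $r=1$. For $r\ge2$, take $F_0$ from Lemma 8. For each carrier $c$ and each cycle of its type, form a group of $t$ copies $(c,a)$ with $a$ in that cycle. This gives $B=ks$ disjoint groups.

In the solutions (6),

$$\langle e_0,V_{(c,a)}\rangle=\mu x_{ca},\qquad\mu^2=\frac{L-1}{2\sqrt k}\in\left[\frac1{4R},\frac1{2R}\right].$$

The sign is constant within each group, and every assignment of signs to the groups occurs. Since $ts\ge R/2$, we have $\mu^2tB\ge k/8=\Omega(\tau)$. Lemma 5 applies and gives the lower bound

$$\Omega\left(\frac{ks\,\mu\sqrt\tau}{\epsilon^2}\right)=\Omega\left(\frac{\sqrt r\,\tau^{3/2}}{\ln(2r)\,\epsilon^2}\right).\qquad\square$$

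Theorems 1 and 3 match up to logarithmic factors for $r\le\lambda^{-1/10}$. Theorems 1 and 2 match for $r\ge\sqrt2/\lambda$. At $\epsilon=\sqrt\lambda$, rank $\lfloor\lambda^{-1/10}\rfloor$ requires $\tilde\Theta(\lambda^{-51/20})$ examples, whereas rank one and unrestricted rank both require $\tilde\Theta(\lambda^{-5/2})$.

The lower bound also constrains the number of alternations left open in [7]. Under the hypotheses of Theorem 3, consider any method that reads $\tilde O(\lambda^{-2}\epsilon^{-1})$ examples per half-step. To be $\epsilon$-accurate on every training set with probability $2/3$, it needs $\tilde\Omega(\sqrt{r\lambda}/\epsilon)$ half-steps in the worst case.

## 6 Conclusion

The full CLR objective can be minimized from a number of examples that does not depend on the size or dimensions of the training set. We determined this number up to logarithmic factors for small $\lambda,\epsilon$, when $r\le\lambda^{-1/10}$ or $r\ge\sqrt2/\lambda$. At high accuracy it exceeds the optimal cost of a half-step. In the first range it grows like $\sqrt r$, and in the second it returns to its rank-one value. Between the two ranges, Theorems 1 and 2 leave a factor of $\sqrt r$ in the second term, and we do not know which rank is hardest.
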